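# Sparse Reduced-Rank Multinomial Logistic Regression with Many Classes: Sharper Error Bounds and Optimal Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multinomial logistic regression with $n$ observations, $p$ predictors, $q$ classes, and a coefficient matrix of rank $r$ with $s$ nonzero rows. For nearly uncorrelated predictors, Wen et al. (2023) gave an algorithm whose squared error and selection threshold are both governed by $r^2qs\log(pq)$. We give a geometrically convergent algorithm that needs no near-orthogonality and estimates the centered coefficients with complexity $d=r(s+q)+s\log p+s\sqrt{q\log p}$. For bounded predictors, $n$ need only exceed $d$ by a polylogarithmic factor, so a class may have far fewer observations than there are active predictors. With larger samples and nondegenerate singular values, a second polynomial-time stage lowers the selection threshold to $\sqrt{r\log p}+\log p$ and attains the oracle error with leading constant one. Lower bounds show that this threshold is optimal, and that the error bound is optimal when $s^2\log p\le r^2q$ and $p\ge s^2$.

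**Keywords:** many classes • minimax rate • multinomial logistic regression • reduced-rank regression • support recovery

## 1. Introduction

Multinomial logistic regression is a standard tool for categorical outcomes in medical diagnosis, text analysis, and image recognition. Such problems often have many predictors and many classes. Each observation supplies only one label, so the coefficient matrix cannot be estimated without further structure.

Wen et al. (2023) proposed sparse reduced-rank multinomial logistic regression (SRRMLR), which bounds both the rank and the number of nonzero rows. Their main theorem states that the iterates of their algorithm converge geometrically to within a multiple of $r\sqrt{qs\log(pq)/n}$ of the truth. The support is recovered if every nonzero row is at least this large.

That bound multiplies $r$, $s$, and $q$, although the model has only about $r(s+q)$ parameters. It requires correlations between predictors of order $r^{-1/2}$ or less, and it asks each row to dominate the error of the whole matrix. This paper addresses these three points with new algorithms for the same model.

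### 1.1. Main Contributions

We measure squared errors and squared row norms in units of $q/n$, the order of the inverse Fisher information of one coefficient. Wen et al. (2023) do not track how their constants depend on $q$. Remark 2 shows that those constants must contain this factor $q$, so their bound is at best $r^2qs\log(pq)$ in these units.

First, we prove a bound for every iterate of a thresholding algorithm, with statistical term
$$d=r(s+q)+s\log p+s\sqrt{q\log p}.$$
No lower bound on the signal and no special initialization is needed. Up to logarithms, the result covers every sample size at which such a bound is informative, including $n\ll sq$. In the baseline-class norm of Wen et al. (2023), we obtain $qs\log p$, which removes their factor $r^2$.

Second, we show that dimension reduction makes variable selection easier. Under stronger conditions on $n$ and the singular values, a local search recovers the support at the level $\sqrt{r\log p}+\log p$, which involves neither $s$ nor $q$.

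Last, we prove lower bounds for estimation and selection that hold for each admissible design.

### 1.2. Literature Review

Reduced-rank multinomial models were studied by Yee and Hastie (2003). Under row sparsity alone, Abramovich et al. (2021) found the minimax complexity $s\{q+\log(ep/s)\}$ and observed that consistency fails when $sq>n$. Levy and Abramovich (2023) treated sparsity and low rank as separate assumptions. Our $d$ is always $O(s(q+\log p))$ and can be much smaller.

For linear regression with both constraints, Bunea et al. (2012) and She (2017) analyzed global minimizers, and the latter obtained the complexity $r(s+q)+s\log(ep/s)$. Ma et al. (2020) and Yu et al. (2020) came close to it with computable estimators, given large singular values or an accurate start. Wen et al. (2022) analyzed primal-dual iterations. In the linear model, every response is observed $n$ times and the mean gradient has low rank. Neither is true here, and this is the main difficulty in our analysis of the iterates.

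For groups of size $g$ in a Gaussian sequence model, the selection threshold $\sqrt{g\log p}+\log p$ is known (Butucea et al. 2023). To our knowledge, it has not been attained in a multinomial model, or with an unknown $r$-dimensional factor space in the role of the group.

Several of our tools are borrowed. Thresholding at enlarged sparsity and rank follows Jain et al. (2014), and successive row and rank truncation appears in Eisenmann et al. (2021). Screening by excess row energy is in the spirit of Johnstone and Lu (2009). Reusing a holdout sample through short descriptions is an idea of Dwork et al. (2015). Forward-backward search and bounds in terms of weak coefficients come from Zhang (2011); see Qian et al. (2017) for groups and Zhu et al. (2020) for exchange moves.

### 1.3. Organization

Section 2 describes the model and algorithms. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

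## 2. Method and Algorithm

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Table 1 lists the recurring notation. The constants $\kappa,c_-,c_+$ come from Section 3.1.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $t,\ \ell,\ \tau^2$ | $\log p,\ \log(npq),\ q/n$ |
| $M$ | Largest absolute entry of the design $X$ |
| $d_0,\ d$ | $r(s+q)+st,\ \ d_0+s\sqrt{qt}$ |
| $\nu_h,\ \nu$ | $\min\{q,\ 1+M^2hq\ell\min(h,\ell^3)/n\},\ \ \nu_s$ |
| $\mu,\ L,\ \chi$ | $c_-/\kappa,\ \kappa c_+,\ L/\mu$ |
| $K,\ \bar s,\ \bar r,\ m_0$ | $\lceil64\chi^3\rceil,\ Ks,\ Kr,\ \lceil\chi\log n\rceil$ |
| $\operatorname{supp}(C)$ | Set of nonzero rows of $C$ |
| $C_{\mathcal B}$ | $C$ with the rows outside $\mathcal B$ set to zero |
| $\mathcal R_k(C)$ | Rank-$k$ truncated singular value decomposition |

### 2.1. SRRMLR

The design $X=(x_1,\dots,x_n)^\top$ is fixed, with columns of norm $\sqrt n$. The labels $y_i\in\{e_1,\dots,e_q\}$ are independent, with mean vectors $P_i$ given by
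$$P_{ik}=\exp(x_i^\top C^*_{\cdot k})\Big/\sum_l\exp(x_i^\top C^*_{\cdot l}).$$
For $1\le r\le\min(s,q-1)$, we assume that $C^*$ belongs to
$$\Omega(s,r)=\{C\in\mathbb R^{p\times q}:C\mathbf 1=0,\ |\operatorname{supp}(C)|\le s,\ \operatorname{rank}(C)\le r\}.$$
Put $\mathcal S=\operatorname{supp}(C^*)$ and $s^*=|\mathcal S|$.

Wen et al. (2023) use the baseline form $C^\circ=(C_{\cdot k}-C_{\cdot1})_{k\ge2}$, which has the same rank and support. Because $\|C^\circ\|^2=\|C\|^2+q\|C_{\cdot1}\|^2$, its norm gives special weight to one class. We work with the centered form and also report the baseline error.

### 2.2. Surrogate Loss

The likelihood loses curvature far from the truth, so we modify it there. Let $\phi(0)=\phi'(0)=1$ and $\phi''(u)=\min\{\kappa,\max(\kappa^{-1},e^u)\}$. Define
$$\Phi(\eta)=\min_{b\in\mathbb R}\Big\{b+\frac1q\sum_k\phi(\eta_k-b)\Big\},\qquad \mathcal L(C)=\frac qn\sum_i\{\Phi(C^\top x_i)-y_i^\top C^\top x_i\}.$$
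The function $\Phi$ has the form of an optimized certainty equivalent (Ben-Tal and Teboulle 2007). Let $b(\eta)$ be the minimizer above and $\mathcal H_C$ the Hessian of $\mathcal L$ at $C$.

**Proposition 1.**

(a) *If the softmax probabilities $P$ of $\eta$ satisfy $\kappa^{-1}\le qP_k\le\kappa$ for all $k$, then $\nabla\Phi(\eta)=P$ and $\nabla^2\Phi(\eta)=\operatorname{diag}(P)-PP^\top$.*

(b) *For all $\eta$ and $v\perp\mathbf 1$, we have $\mathbf 1^\top\nabla\Phi(\eta)=1$ and $\kappa^{-1}\|v\|^2\le qv^\top\nabla^2\Phi(\eta)v\le\kappa\|v\|^2$.*

(c) *For all $\eta,\eta'$, we have $q\|\nabla^2\Phi(\eta)-\nabla^2\Phi(\eta')\|_{\rm op}\le2\kappa\|\eta-\eta'\|_\infty$.*

### 2.3. Split Thresholding Algorithm

One half of the labels chooses the rows, and the other half updates their values. Both use the whole design. Ties are broken by a fixed rule.

**Algorithm 1** (Split Thresholding)

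**Input:** Data, $s$, $r$, and a fixed start $C^0\in\Omega(\bar s,\bar r)$, by default zero.

1. Draw $w_i^{(1)}\in\{0,2\}$ by independent fair coins, and put $w_i^{(2)}=2-w_i^{(1)}$.
2. Let $G^{(a)}$ be $\nabla\mathcal L$ with $y_i$ replaced by $\mathbf 1/q+w_i^{(a)}(y_i-\mathbf 1/q)$. Put $v_j=(q/(nL))^2\sum_i(w_i^{(2)}x_{ij})^2$.
3. For $m=0,\dots,m_0-1$:
   - Compute $W^{(a)}=C^m-G^{(a)}(C^m)/L$ for $a=1,2$.
   - Let $\mathcal A^m$ index the $\bar s$ largest scores $\|W^{(2)}_{j\cdot}\|^2-v_j$.
   - Set $C^{m+1}=\mathcal R_{\bar r}(W^{(1)}_{\mathcal A^m})$.

**Output:** $\hat C_1$, obtained by keeping the $s$ longest rows of $C^{m_0}$ and applying $\mathcal R_r$.

To estimate the baseline form, we refit the first column. Put $\hat b_i=b(\hat C_1^\top x_i)$ and
$$f(u)=\frac1n\sum_i\{\phi(x_i^\top u-\hat b_i)-qy_{i1}x_i^\top u\}.$$
Starting from zero, take $m_0$ gradient steps on $f$ of size $1/L$, keeping the $\bar s$ entries of largest magnitude after each. With $\hat u$ the result, let $\hat C_{\rm base}$ have columns $(\hat C_1)_{\cdot k}-\hat u$ for $k\ge2$.

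### 2.4. Active Set Refinement

The second stage linearizes the model at a pilot $\tilde C$ and selects groups of size $g$. It has two versions.

- **Reduced version ($g=r$).** Let $\tilde U$ and $\tilde V$ be orthonormal bases of the column and row spaces of $\tilde C$. Let $\tilde V_\perp$ complete $\tilde V$ to an orthonormal basis of $\mathbf 1^\perp$. For $\theta=(B,\Gamma)$, put $\tilde{\mathcal J}\theta=B\tilde V^\top+\tilde U\Gamma\tilde V_\perp^\top$.
- **Full version ($g=q-1$).** Let $\tilde V$ be a fixed orthonormal basis of $\mathbf 1^\perp$, and omit every term containing $\Gamma$.

For a tuning parameter $\lambda$, define
$$Q(\theta)=\langle\nabla\mathcal L(\tilde C),\tilde{\mathcal J}\theta-\tilde C\rangle+\tfrac12\langle\tilde{\mathcal J}\theta-\tilde C,\mathcal H_{\tilde C}(\tilde{\mathcal J}\theta-\tilde C)\rangle,$$
$$Q_{\mathcal A}=\min_{\operatorname{supp}(B)\subseteq\mathcal A}Q(B,\Gamma),\qquad F(\mathcal A)=2\tau^{-2}Q_{\mathcal A}+(g+\lambda)|\mathcal A|.$$
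Evaluating $F$ requires solving one linear system.

**Algorithm 2** (Active Set Refinement)

**Input:** $\tilde C=\hat C_1$ computed from $C^0=0$, the group size $g$, and $\lambda$.

Repeat the following pass $\lceil\log_2d\rceil+1$ times.

1. Form $F$ from $\tilde C$, and set $\mathcal A=\operatorname{supp}(\tilde C)$.
2. While adding, deleting, or exchanging one index keeps $|\mathcal A|\le\bar s$ and lowers $F$ by more than 1, make such a move.
3. Let $\hat\theta=(\hat B,\hat\Gamma)$ attain $Q_{\mathcal A}$. Replace $\tilde C$ by $\hat B\{\tilde V^\top+(\tilde U^\top\tilde C\tilde V)^{-1}\hat\Gamma\tilde V_\perp^\top\}$.

**Output:** The final matrix $\hat C_2$.

## 3. Theoretical Properties

### 3.1. Preliminaries

**Condition 3.1.** *For some $\kappa\ge1$, we have $\kappa^{-1}\le qP_{ik}\le\kappa$ for all $i,k$.*

**Condition 3.2.** *For some $0<c_-\le c_+$, we have $3\bar s\le p$ and $c_-\|u\|^2\le\|Xu\|^2/n\le c_+\|u\|^2$ whenever $\|u\|_0\le3\bar s$.*

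**Condition 3.3.** $n\ge M^2d\,\ell^6$.

Fix $\alpha\ge1$. All constants below, including those hidden in $\lesssim$, depend only on $\alpha,\kappa,c_-,c_+$. In particular, they do not depend on $q$.

**Remark 1.** Condition 3.1 is a balanced-outcome assumption scaled for growing $q$. Condition 3.2 allows any fixed ratio $c_+/c_-$, but it concerns supports a constant factor larger than $s$. It is therefore not formally weaker in every case than the near-orthogonality condition of Wen et al. (2023).

The two conditions imply $\|C^*\|^2\le q(\log\kappa)^2/c_-$, because $C^{*\top}x_i$ is the centered version of $(\log qP_{ik})_k$. A bound of order $qd/n$ is thus informative only when $n\gtrsim d$. Condition 3.3 asks for little more when $M$ is at most logarithmic.

### 3.2. Main Results

We begin with the global minimizer as a benchmark.

**Theorem 1** (Error Bound of the Global Solution). *Let $\hat C$ minimize $\mathcal L$ over $\Omega(s,r)$. Under Conditions 3.1 and 3.2, with probability at least $1-p^{-\alpha}$, we have $\|\hat C-C^*\|^2\lesssim\nu qd_0/n$. If Condition 3.3 also holds, $\nu d_0$ can be replaced by $r(s+q)+\nu st$.*

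The factor $\nu$ is at most $q$ for every design, and at most 2 when $n\ge M^2sq\ell^4$. It reflects the poor conditioning of the predictors within a small class. Our main theorem removes it under Condition 3.3, even when it is large.

**Theorem 2** (Error Bound Along the Iterations). *Under Conditions 3.1–3.3, with probability at least $1-p^{-\alpha}$, the iterates of Algorithm 1 satisfy, for all $m\le m_0$,*
$$\|C^m-C^*\|\le\Big(1-\frac1{2\chi}\Big)^m\|C^0-C^*\|+c\sqrt{\frac qn\Big\{r(s+q)+s\log p+s\sqrt{q\log p}\Big\}}.$$
*Without Condition 3.3, the same holds with the last term multiplied by $\sqrt\nu$.*

**Corollary 1** (Overall Error Bound). *Under Conditions 3.1–3.3 and with $C^0=0$, with probability at least $1-p^{-\alpha}$,*
$$\|\hat C_1-C^*\|^2\lesssim\frac{qd}n,\qquad\|\hat C_{\rm base}-C^{*\circ}\|^2\lesssim\frac{q^2s\log p}n.$$
*Without Condition 3.3, the first bound holds with $\nu d$ in place of $d$.*

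For example, let $r$ and $M$ be bounded and $s\le\sqrt{q/\log p}$. Then $d\asymp q$, and the squared error per class tends to zero with only polylogarithmically many observations per class.

We turn to selection. Define the Fisher norm by
$$\|D\|_I^2=\sum_ix_i^\top D\{\operatorname{diag}(P_i)-P_iP_i^\top\}D^\top x_i.$$
For centered $D$ with at most $3\bar s$ nonzero rows, $\|D\|_I\asymp\|D\|/\tau$.

**Theorem 3** (Support Recovery and Oracle Accuracy). *Assume Conditions 3.1 and 3.2. For the reduced version, assume $\operatorname{rank}(C^*)=r$ and let $\sigma$ be the $r$th singular value of $C^*$. For the full version, take $r=\min(s,q-1)$ and $\sigma=\infty$. There are constants $c_1,c_2,c_3$ with the following property. Set*
$$\lambda=c_1\sqrt{t(g+t)},\qquad s_w=\big|\{j\in\mathcal S:\|C^*_{j\cdot}\|^2<c_2\tau^2\lambda\}\big|,$$
*and suppose that*
$$n\ge c_3M^2sqd\,(g+\ell)/t,\qquad\sigma^2\ge c_3\tau^2d^2/t.\tag{1}$$
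*Then, with probability at least $1-p^{-\alpha}$, Algorithm 2 makes $O(d)$ moves per pass, and*
$$|\operatorname{supp}(\hat C_2)\,\triangle\,\mathcal S|\le cs_w,\qquad\|\hat C_2-C^*\|_I\le\sqrt{g(s^*+q-1-g)}+c\sqrt{s_w(g+t)+t}.$$

The reduced version therefore recovers $\mathcal S$ exactly once
$$\min_{j\in\mathcal S}\|C^*_{j\cdot}\|^2\ge c\,\frac qn\big(\sqrt{r\log p}+\log p\big).\tag{2}$$
The leading error term is then the square root of the number of free parameters when the support and rank are known. Because $s_w\le s$, the bound $\|\hat C_2-C^*\|^2\lesssim qd_0/n$ holds without (2).

**Theorem 4** (Lower Bounds). *Assume Condition 3.2, $\kappa\ge2$, and that $p/s$ exceeds a sufficiently large constant. In (a) and (b), $C^*$ ranges over the members of $\Omega(s,r)$ that satisfy Condition 3.1.*

(a) *Under Condition 3.3, every estimator has, for some $C^*$, squared error at least $c(q/n)\{r(s+q)+s\log(p/s)\}$ with probability at least $1/2$.*

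(b) *If $n\ge M^2sq\ell^2$, the same holds for estimators of $C^{*\circ}$, with the bound $c(q^2/n)s\log(p/s)$.*

(c) *Let $\bar C$ be centered, with fewer than $s$ nonzero rows and with class probabilities in $[2/(\kappa q),\kappa/(2q)]$. Let $\mathcal V\subseteq\mathbf 1^\perp$ have dimension $g\ge1$, and let $n\ge M^2q(g+t)^2/t$. Put $a^2=c\tau^2\sqrt{t(g+t)}$ with $c$ small. All matrices*
$$\bar C+ae_jv^\top,\qquad j\notin\operatorname{supp}(\bar C),\ v\in\mathcal V,\ \|v\|=1,$$
*satisfy Condition 3.1, and every selector returns the wrong support for one of them with probability at least $1/2$.*

Suppose $p\ge s^2$. By (a), $\hat C_1$ is minimax rate optimal whenever $d\asymp d_0$, which includes the cases $s^2t\le r^2q$ and $q\le t$. By (b), $\hat C_{\rm base}$ is rate optimal for every rank once $n\ge M^2sq\ell^2$.

The sample size condition in (c) follows from (1). Taking $\mathcal V$ to be the row space of $\bar C$ preserves the rank and does not decrease $\sigma$, so (2) is optimal up to a constant. Taking $\mathcal V=\mathbf 1^\perp$ shows that the full version also has the optimal threshold. With $\bar C=0$, it shows that low rank cannot help without some condition on the singular values.

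**Remark 2.** Apply (b) with $r=s=1$ and $q\le p$. A baseline error bound $c\,r^2qs\log(pq)/n$ can then hold only if $c\gtrsim q$. This justifies the units used in Section 1.1.

## 4. Discussion

The two constraints in SRRMLR can be exploited together in polynomial time. They permit estimation below the sample size $sq$, and they reduce the effective group size for selection from $q-1$ to $r$.

Some questions remain. When $s\sqrt{q\log p}$ dominates $d_0$, Theorem 2 does not match the lower bound, and we have not shown that this term is necessary for efficient algorithms. We do not claim that the conditions in (1) are the weakest possible. Finally, the algorithms use known bounds $\kappa,c_-,c_+$ and conservative constants, and we have not studied them numerically.

## Appendix. Proofs

"With high probability" (w.h.p.) means with probability at least $1-cp^{-\alpha}$ for an absolute $c$. Since $\alpha$ is arbitrary, increasing it absorbs $c$. The letter $c$ may change from line to line.

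### A.1. Proof of Proposition 1

The minimizer $b=b(\eta)$ is the unique root of $\sum_k\phi'(\eta_k-b)=q$. With $a_k=\phi''(\eta_k-b)\in[\kappa^{-1},\kappa]$, differentiation gives
$$\partial_kb=\frac{a_k}{\sum_la_l},\qquad\partial_k\Phi=\frac{\phi'(\eta_k-b)}q,\qquad qv^\top\nabla^2\Phi\,v=\min_{x\in\mathbb R}\sum_ka_k(v_k-x)^2.\tag{3}$$
This proves (b). In (a), the root is $\log(q^{-1}\sum_ke^{\eta_k})$, because $\phi=\exp$ on $[-\log\kappa,\log\kappa]$.

For (c), let $\delta=\|\eta-\eta'\|_\infty$. Then $|b(\eta)-b(\eta')|\le\delta$, and $\log\phi''$ is 1-Lipschitz. Hence $\nabla^2\Phi(\eta')\succeq e^{-2\delta}\nabla^2\Phi(\eta)$, and likewise with the roles reversed. Now use (b). ∎

Consequently, as forms on the centered matrices supported on any given $3\bar s$ rows,
$$\mu I\preceq\mathcal H_C\preceq LI,\qquad\|\mathcal H_C-\mathcal H_{C'}\|_{\rm op}\le2L\|X(C-C')\|_\infty.\tag{4}$$
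The map $E(C)=C-C^*-\{\nabla\mathcal L(C)-\nabla\mathcal L(C^*)\}/L$ is nonrandom and vanishes at $C^*$. Integrating (4) gives
$$\|E(C)_{\mathcal B}-E(C')_{\mathcal B}\|\le(1-1/\chi)\|C-C'\|\quad\text{if }|\mathcal B\cup\operatorname{supp}(C-C')|\le3\bar s.\tag{5}$$

### A.2. Bounds on the Noise

Conditions 3.1 and 3.2 are in force. For fixed weights $w\in[0,2]^n$, put
$$Z^w=\frac qn\sum_iw_ix_i(y_i-P_i)^\top.$$
Unit weights give $Z=-\nabla\mathcal L(C^*)$, whose covariance is $\tau^2\mathcal H_{C^*}$. Let $1\le h\le3\bar s$. Note that $h\le n$ by Condition 3.2 and that $\nu_h\lesssim\nu$.

**Lemma 1.** *With probability at least $1-p^{-\alpha}$, the following event $\mathcal E_h$ holds: $(q/n)\sum_iy_{ik}(x_i^\top u)^2\le c\nu_h\|u\|^2$ for all $k$ and all $h$-sparse $u$.*

**Proof.** Write $[A]_h=\sup|u^\top Au|$ over $h$-sparse unit vectors, and put $R_k=[\sum_iy_{ik}x_ix_i^\top]_h$. We always have $R_k\le nc_+$. For fixed $u$, the summands lie in $[0,M^2h]$ and their means total at most $Ln/q$. Bernstein's inequality and a $1/4$-net of size $(9p)^h$ give $\max_kR_k\lesssim n/q+M^2h^2\ell$ w.h.p.

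For a third bound we use the inequality of Rudelson and Vershynin (2008), in the form of Foucart and Rauhut (2013, Lemma 12.36). For independent signs $\epsilon_i$ and vectors with $\|z_i\|_\infty\le M$, it gives
$$\mathbb E\Big[\sum_i\epsilon_iz_iz_i^\top\Big]_h\lesssim M\sqrt h\,\ell^2\Big[\sum_iz_iz_i^\top\Big]_h^{1/2}.$$
By symmetrization, $\mathbb ER_k\le Ln/q+cM\sqrt h\,\ell^2(\mathbb ER_k)^{1/2}$, so $\mathbb ER_k\lesssim n/q+M^2h\ell^4$. The variable $R_k/(M^2h)$ is self-bounding. Thus $R_k\le2\mathbb ER_k+cM^2hx$ with probability at least $1-e^{-x}$ (Boucheron et al. 2013, Theorem 6.12). Take $x=c\ell$ and a union bound over $k$. The smallest of the three bounds gives the claim. ∎

**Lemma 2.**

(a) *If $A$ is fixed and has at most $h$ nonzero rows, then for all $x>0$,*
$$\Pr\big(|\langle Z^w,A\rangle|>c\tau\|A\|\sqrt{\nu_hx}\ \big|\ \mathcal E_h\big)\le4e^{-x}.$$

(b) *Let $\mathcal M_a$ be finitely many fixed linear maps with norm $O(1)$ and rank at most $n_a$, each depending on at most $h$ rows. If $t_a\ge1$ and $\sum_ae^{-t_a}\le cp^{-\alpha}$, then w.h.p., for all $a$,*
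$$\big|\|\mathcal M_aZ^w\|^2-\mathbb E\|\mathcal M_aZ^w\|^2\big|\lesssim\nu_h\tau^2\sqrt{t_a(n_a+t_a)}.$$

**Proof.** (a) The summands $\xi_i=(q/n)w_ix_i^\top A(y_i-P_i)$ satisfy $\sum\mathbb E\xi_i^2\le4L\tau^2\|A\|^2$. On $\mathcal E_h$,
$$\sum_i\xi_i^2\le\frac{8q^2}{n^2}\sum_{i,k}(y_{ik}+P_{ik})(x_i^\top A_{\cdot k})^2\lesssim\nu_h\tau^2\|A\|^2.$$
As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for all real $u$,
$$\mathbb E\exp\Big\{u\sum\xi_i-\tfrac{u^2}2\sum(\xi_i^2+\mathbb E\xi_i^2)\Big\}\le1.$$
Restrict the expectation to $\mathcal E_h$, which has probability at least $1/2$, and apply Markov's inequality.

(b) Write $\mathcal M_aZ^w=\sum_i\zeta_i$, and let $\mathcal B$ be the rows involved. Since $\mathcal E_h$ is nonempty, $(q/n)\|x_{i,\mathcal B}\|^2\lesssim\nu_h$ for every $i$. Thus $\|\zeta_i\|^2\lesssim\nu_h\tau^2$ surely. The variance bound in (a) gives $\sum\mathbb E\|\zeta_i\|^2\lesssim\tau^2n_a$.

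Let primes denote an independent copy. By Bernstein's inequality, both $\sum_i(\|\zeta_i\|^2-\mathbb E\|\zeta_i\|^2)$ and $\sum_i\langle\zeta_i,\zeta_i'\rangle$ obey the claimed bound. Part (a) and a net of size $5^{n_a}$ give $\|\sum\zeta_i'\|^2\lesssim\nu_h\tau^2(n_a+t_a)$. Applying (a) again, given the copy, shows that $\langle\sum\zeta_i,\sum\zeta_i'\rangle$ obeys the claimed bound. Hence so does $\sum_{i\ne j}\langle\zeta_i,\zeta_j'\rangle$, w.h.p. and simultaneously in $a$.

For a Banach-valued $U$-statistic $T$ of order two in independent variables, with decoupled version $T'$, de la Peña and Montgomery-Smith (1995) proved $\Pr(\|T\|>x)\le c\Pr(c\|T'\|>x)$. Apply this to the vector indexed by $a$, in the maximum norm weighted by the claimed bounds. This controls $\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle$ and completes the proof. ∎

Condition 3.3 has three consequences:
$$\nu_1\le2,\qquad\nu\le2\sqrt q,\qquad\text{and either }\nu\le2\text{ or }\nu st\ell\le2d.\tag{6}$$
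The first follows from $d\ge q$. Next, $\nu-1\le sq/(d\ell^2)\le\sqrt q/\ell^2$. This gives the second, and also $\nu\le2$ when $q\le\ell^3$. When $q>\ell^3$, we have $st\ell\le s\sqrt{qt}\le d$ and $(\nu-1)st\ell\le s^2qt/d\le d$.

**Lemma 3.** *The following hold w.h.p.*

(a) $\sup\{\langle Z^w,A\rangle^2:A\in\Omega(3\bar s,3\bar r),\ \|A\|\le1\}\lesssim\nu\tau^2d_0$.

(b) *For all $C\in\Omega(\bar s,\bar r)$ and $|\mathcal B|\le s$, we have $|\langle Z^w,E(C)_{\mathcal B}\rangle|\le\|C-C^*\|^2/(2K)+c\nu\tau^2d_0$.*

(c) *Under Condition 3.3, the supremum in (a) is $\lesssim\tau^2\{r(s+q)+\nu st\}\lesssim\tau^2d$.*

**Proof.** (a) The unit-norm $n_1\times n_2$ matrices of rank at most $k$ have a $u$-net of size $(9/u)^{(n_1+n_2+1)k}$ (Candès and Plan 2011, Lemma 3.1). After counting supports, the ball of radius $\rho$ in $\Omega(3\bar s,3\bar r)$ has entropy integral $\lesssim\rho\sqrt{d_0}$.

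Consider a process on a subset of this ball that vanishes at one point and has sub-Gaussian increments of scale $c\tau\sqrt\nu\|A-A'\|$. Dudley's inequality (Vershynin 2018, Theorem 8.1.6) bounds it by $c\tau\rho\sqrt{\nu(d_0+x)}$ with probability at least $1-2e^{-x}$. By Lemma 2(a), this applies given $\mathcal E_{3\bar s}$, and (a) follows.

(b) By (5), the same bound applies to $C-C^*\mapsto\langle Z^w,E(C)_{\mathcal B}\rangle$. Put $\rho_0=\tau\sqrt{\nu d_0}$. Use the radii $\rho_l=2^l\rho_0$ with $x=cd_0+l$, and take a union bound over $l\ge0$ and $\mathcal B$. On the $l$th ball, the process is at most $c\rho_0\rho_l2^{l/2}=c\rho_0^{1/2}\rho_l^{3/2}$. Each $C-C^*$ lies in a ball with $\rho_l\le2\|C-C^*\|+\rho_0$. Young's inequality gives (b).

(c) Each $\langle Z^w,A\rangle$ in (a) has variance $O(\tau^2)$. By symmetrization for probabilities (van der Vaart and Wellner 1996, Lemma 2.3.7), it suffices to prove the bound for $(q/n)\sum_i\epsilon_iw_ix_iy_i^\top$ with independent signs $\epsilon_i$.

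Fix labels in $\mathcal E_1\cap\mathcal E_{3\bar s}$ and a set $\mathcal B$ of $3\bar s$ rows. Let $G$ be the corresponding submatrix with the signs replaced by standard Gaussians. For a centered Gaussian $n_1\times n_2$ matrix, Bandeira et al. (2023) proved
$$\mathbb E\|G\|_{\rm op}\lesssim\|\mathbb EGG^\top\|_{\rm op}^{1/2}+\|\mathbb EG^\top G\|_{\rm op}^{1/2}+\|\operatorname{Cov}(G)\|_{\rm op}^{1/2}\log^{3/2}(n_1+n_2).$$
Here $\|\mathbb EGG^\top\|_{\rm op}\lesssim\tau^2q$ by Condition 3.2. The matrix $\mathbb EG^\top G$ is diagonal, with entries $\lesssim\tau^2s\nu_1$ on $\mathcal E_1$. Also $\|\operatorname{Cov}(G)\|_{\rm op}\lesssim\tau^2\nu$ on $\mathcal E_{3\bar s}$. By (6), $\mathbb E\|G\|_{\rm op}\lesssim\tau\sqrt{s+q}$.

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. So the supremum over $A$ supported on $\mathcal B$ has mean $\lesssim\tau\sqrt{r(s+q)}$. It is a convex function of the signs with Lipschitz constant $c\tau\sqrt\nu$. By Talagrand's convex concentration inequality, it exceeds its mean by $c\tau\sqrt{\nu x}$ with probability at most $e^{-x}$. Take $x=cst$ and a union bound over $\mathcal B$. Finally, $\nu st\le2d$ by (6). ∎

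### A.3. Proof of Theorem 1

Put $D=\hat C-C^*\in\Omega(2s,2r)$. By (4),
$$0\ge\mathcal L(\hat C)-\mathcal L(C^*)\ge-\langle Z,D\rangle+\mu\|D\|^2/2.$$
Apply Lemma 3(a) or 3(c). ∎

### A.4. Proof of Theorem 2

Write $e_m=\|C^m-C^*\|$. Let $\xi^2=c\tau^2d$ under Condition 3.3, and $\xi^2=c\nu\tau^2d$ otherwise.

**Step 1: The noise.** We have $W^{(a)}=C^*+E(C^m)+N^{(a)}$, where
$$LN^{(a)}=Z^{w^{(a)}}+\Xi^{(a)},\qquad\Xi^{(a)}=\frac qn\sum_i(w_i^{(a)}-1)x_i(P_i-\mathbf 1/q)^\top.$$
Each row of $\Xi^{(a)}$ is a Rademacher sum of vectors whose squared norms total at most $\kappa\tau^2$. By the bounded differences inequality, all these rows have norm $\lesssim\tau\sqrt t$ w.h.p. Fix such a split. We claim that w.h.p.,
$$|\langle N^{(a)},A\rangle|\le\xi\|A\|\qquad(A\in\Omega(3\bar s,3\bar r),\ a=1,2),\tag{7}$$
$$\big|\|N^{(2)}_{j\cdot}\|^2-v_j\big|\le\xi^2/(2s)\qquad(1\le j\le p),\tag{8}$$
$$|\langle N^{(2)},E(C^m)_{\mathcal B}\rangle|\le e_m^2/K+\xi^2\qquad(|\mathcal B|\le s,\ m<m_0).\tag{9}$$

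Claim (7) follows from Lemma 3(a,c) and the bound on $\Xi^{(a)}$.

For (8), take $w=w^{(2)}$. Then $\mathbb E\|Z^w_{j\cdot}\|^2=(q/n)^2\sum_iw_i^2x_{ij}^2(1-\|P_i\|^2)$, which is within $4\kappa\tau^2$ of $L^2v_j$. Lemma 2 with $h=1$ bounds both the fluctuation and the cross term with $\Xi^{(2)}_{j\cdot}$ by $c\nu_1\tau^2(\sqrt{qt}+t)$. Now use $\nu_1\le\nu$, or (6) under Condition 3.3.

In (9), the matrix $\Xi^{(2)}$ contributes at most $c\tau\sqrt{st}\,e_m\le e_m^2/(2K)+c\tau^2st$. Lemma 3(b) handles the rest, unless Condition 3.3 holds and $\nu>2$. In that case, $\nu st\ell\le2d$ by (6). Condition on the labels in the first half. Then $C^m$ is determined by $\mathcal A^0,\dots,\mathcal A^{m-1}$, so all iterates belong to a fixed list of at most $e^{cst\ell}$ matrices. The law of $Z^{w^{(2)}}$ is unchanged by this conditioning. Lemma 2(a), (5), and a union bound over the list and over $\mathcal B$ give
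$$|\langle Z^{w^{(2)}},E(C^m)_{\mathcal B}\rangle|\le c\tau\sqrt{\nu st\ell}\,e_m\le e_m^2/(2K)+c\tau^2d.$$

**Step 2: Row selection.** Abbreviate $\mathcal A=\mathcal A^m$, $E=E(C^m)$, and $e=e_m$. Let $\mathcal D=\mathcal S\setminus\mathcal A$ and $a=\|(C^*+E)_{\mathcal D}\|$.

We have $|\mathcal A\setminus\mathcal S|=Ks-s^*+|\mathcal D|\ge K|\mathcal D|$. By (5) and averaging, some $\mathcal D'\subseteq\mathcal A\setminus\mathcal S$ with $|\mathcal D'|=|\mathcal D|$ has $\|E_{\mathcal D'}\|^2\le e^2/K$. The total score of $\mathcal D$ is at most that of $\mathcal D'$. Expand both totals and use (7)–(9) together with $\|C^*_{\mathcal D}\|\le a+e$:
$$a^2\le e^2/K+4(e^2/K+\xi^2)+2\xi(a+e)+\xi^2.$$
Thus $(a-\xi)^2\le6e^2/K+(K+6)\xi^2$, and $a\le3e/\sqrt K+2\sqrt K\xi$. Since $(C^*+E)_{\mathcal A}-C^*=E_{\mathcal A\cup\mathcal D}-(C^*+E)_{\mathcal D}$,
$$\|(C^*+E)_{\mathcal A}-C^*\|\le(1-1/\chi+3/\sqrt K)e+2\sqrt K\xi.\tag{10}$$

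**Step 3: Rank truncation.** Let $\Pi$ project onto the sum of the row spaces of $C^{m+1}$ and $C^*$, and put $H=W^{(1)}_{\mathcal A}\Pi$. For any $A=A\Pi$, the difference $\|W^{(1)}_{\mathcal A}-A\|^2-\|H-A\|^2$ does not depend on $A$. Hence $C^{m+1}$ is also a best rank-$\bar r$ approximation of $H$. As $\operatorname{rank}(H)\le\bar r+r$,
$$\|H-C^{m+1}\|^2=\sum_{l=\bar r+1}^{\bar r+r}\sigma_l^2(H)\le\frac1K\sum_{l=r+1}^{\bar r+r}\sigma_l^2(H)\le\frac1K\|H-C^*\|^2.\tag{11}$$
Taking $A=N^{(1)}_{\mathcal A}\Pi$ in (7) shows that this matrix has norm at most $\xi$. So $\|H-C^*\|$ is at most the right side of (10) plus $\xi$. Since $\sqrt K\ge8\chi$,
$$e_{m+1}\le\Big(1+\frac1{8\chi}\Big)\Big\{\Big(1-\frac5{8\chi}\Big)e_m+3\sqrt K\xi\Big\}\le\Big(1-\frac1{2\chi}\Big)e_m+4\sqrt K\xi.$$
Summing the geometric series proves the theorem. ∎

### A.5. Proof of Corollary 1

By Remark 1, the initial error contributes at most $n^{-1/2}\|C^*\|\lesssim\tau$ at step $m_0$. Each of the two final truncations is a nearest-point projection onto a set containing $C^*$, so it at most doubles the error. This proves the first bound.

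For the second, put $u^*=C^*_{\cdot1}$. By (3), $\nabla f(u^*)=-Z_{\cdot1}+X^\top\varrho/n$, where $|\varrho_i|\le\kappa^3\|(\hat C_1-C^*)^\top x_i\|/\sqrt q$. Lemma 2(a) with $h=1$ gives $\|Z_{\cdot1}\|_\infty\lesssim\tau\sqrt t$ w.h.p. Since $d\lesssim qst$, any $2\bar s$ entries of $\nabla f(u^*)$ have norm $\lesssim\tau\sqrt{st}$.

The Hessian of $f$ has sparse eigenvalues in $[\mu,L]$. For one step $u\mapsto u'$, let $v$ be $u-\nabla f(u)/L$ restricted to $\operatorname{supp}(u')\cup\mathcal S$. Then $\|v-u^*\|\le(1-1/\chi)\|u-u^*\|+c\tau\sqrt{st}$. The argument of (11), with sorted entries in place of singular values, gives $\|u'-v\|\le K^{-1/2}\|v-u^*\|$. Iterating yields $\|\hat u-u^*\|\lesssim\tau\sqrt{st}$. Finally,
$$\|\hat C_{\rm base}-C^{*\circ}\|\le\|\hat C_1-C^*\|+\sqrt q\,\|\hat u-u^*\|\lesssim\tau\sqrt{qst}.\qquad∎$$

### A.6. Proof of Theorem 3

Put $\gamma=\sqrt{1+g/t}$, so that $\lambda=c_1\gamma t$. In both versions, $s\gamma^2t=s(g+t)\le d$. Also, (1) implies $n\ge M^2s^2q\ell$, so $\nu\le2$.

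Let $\rho=c_4\tau\sqrt d$, with $c_4$ large enough that w.h.p. $\|\hat C_1-C^*\|\le\rho$ and $|\langle Z,A\rangle|\le\rho\|A\|$ on $\Omega(3\bar s,3\bar r)$. In the full version, the rank restriction in this set is vacuous. For any given $\epsilon>0$, a large enough $c_3$ in (1) ensures
$$M\sqrt s\,\rho\sqrt{g+\ell}\le\epsilon\sqrt t,\qquad\rho^2/\sigma\le\epsilon\tau\sqrt t.\tag{12}$$
We choose $c_1,c_2,c_4,\epsilon$ in this order. The implied constants in Steps 1–4 do not depend on $c_4$ or $\epsilon$.

Call a centered pilot *good* if it has at most $\bar s$ nonzero rows, satisfies $\|\tilde C-C^*\|\le\rho$, and, in the reduced version, has rank at most $r$. For such a pilot, put
$$\delta=\|X(\tilde C-C^*)\|_\infty+\rho/\sigma,\qquad\omega=\delta\rho/\tau.$$
By (12) and $\rho\ge\tau\gamma\sqrt t$, we have $\gamma\delta\lesssim\epsilon$. We may thus assume $\gamma\delta\le1/10$. In the reduced version, the pilot then has rank exactly $r$.

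**Step 1: Events that do not involve the pilot.** Define $\mathcal J$ from bases $U,V,V_\perp$ of $C^*$, just as $\tilde{\mathcal J}$ is defined from $\tilde C$. Both maps are isometries, and they coincide in the full version. Put $\Sigma=\mathcal J^*\mathcal H_{C^*}\mathcal J$ and $z=\mathcal J^*Z/\tau$. Then $z$ has covariance $\Sigma$.

Consider any $\mathcal A$ with $|\mathcal A\setminus\mathcal S|\le\bar s$. Let
$$k_-=|\mathcal S\setminus\mathcal A|,\qquad k_+=|\mathcal A\setminus\mathcal S|,\qquad k=k_-+k_+,\qquad\beta=\|C^*_{\mathcal S\setminus\mathcal A}\|/\tau.$$
In the coordinates $\theta=(B,\Gamma)$, a subscript $\mathcal A$ or $\mathcal S$ selects those rows of $B$ together with all of $\Gamma$. The subscripts $-$ and $+$ select only the rows of $B$ in $\mathcal S\setminus\mathcal A$ and $\mathcal A\setminus\mathcal S$. Vectors are padded with zeros when needed, and "bd" keeps the $g\times g$ diagonal blocks. Set
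$$u=(C^*V)_-/\tau,\qquad\Psi=\Sigma_{--}-\Sigma_{-\mathcal A}\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal A-},\qquad\Upsilon=(\Sigma_{\mathcal{AA}}^{-1})_{++},$$
$$m_-=\operatorname{bd}(\Psi)^{-1/2}\Psi u,\qquad\zeta_-=\operatorname{bd}(\Psi)^{-1/2}(z_--\Sigma_{-\mathcal A}\Sigma_{\mathcal{AA}}^{-1}z_{\mathcal A}),$$
$$m_+=\operatorname{bd}(\Upsilon)^{-1/2}(\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal A-}u)_+,\qquad\zeta_+=\operatorname{bd}(\Upsilon)^{-1/2}(\Sigma_{\mathcal{AA}}^{-1}z_{\mathcal A})_+.$$
Each block of $\zeta_\pm$ has identity covariance. There are at most $p^k$ sets with a given $k$. Lemma 2 with deviation level $(\alpha+2)kt$ therefore gives, w.h.p. and for all such $\mathcal A$,
$$\big|\|\zeta_\pm\|^2-gk_\pm\big|\lesssim\gamma kt,\qquad|\langle m_\pm,\zeta_\pm\rangle|\lesssim\beta\sqrt{kt},\qquad\|\Sigma_{\mathcal{AA}}^{-1}z_{\mathcal A}-\Sigma_{\mathcal{SS}}^{-1}z_{\mathcal S}\|\lesssim\gamma\sqrt{kt}.\tag{13}$$
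For the last bound, the linear map has rank at most $gk$, because it vanishes at $z=\Sigma\theta$ for every $\theta$ supported on $\mathcal A\cap\mathcal S$.

Define the linearized oracle estimator $\check C=C^*+\tau\mathcal J\Sigma_{\mathcal{SS}}^{-1}z_{\mathcal S}$, and let $d^*=g(s^*+q-1-g)\le d$. Then $\|\check C-C^*\|_I^2=z_{\mathcal S}^\top\Sigma_{\mathcal{SS}}^{-1}z_{\mathcal S}$ has mean $d^*$. Each entry of $X(\check C-C^*)$ equals $\langle Z,A\rangle$ for a fixed $A$ supported on $\mathcal S$ with $\|A\|\le M\sqrt s/\mu$. By Lemma 2, w.h.p.,
$$\|\check C-C^*\|_I\le\sqrt{d^*}+c\sqrt t,\qquad\|X(\check C-C^*)\|_\infty\lesssim M\tau\sqrt{s\ell}.\tag{14}$$
The rest of the proof is deterministic and applies to every good pilot.

**Step 2: The effect of the pilot.** In the reduced version, $C^*(I-\tilde V\tilde V^\top)=(C^*-\tilde C)(I-\tilde V\tilde V^\top)$. So the principal angles between the two row spaces have sines at most $\rho/\sigma$. The same holds for the column spaces. The algorithm does not depend on the choice of bases, so we may take each of $\tilde U,\tilde V,\tilde V_\perp$ within $2\rho/\sigma$ of its counterpart in operator norm.

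Let $\theta^*=\tilde{\mathcal J}^*C^*$, whose $B$-part is $C^*\tilde V$. Then
$$\|C^*-\tilde{\mathcal J}\theta^*\|=\|(I-\tilde U\tilde U^\top)UU^\top(C^*-\tilde C)\tilde V_\perp\|\le\rho^2/\sigma.$$
The block $\tilde u=\theta^*_-/\tau$ satisfies $\beta^2/2\le\|\tilde u\|^2\le\beta^2$ and $\|\tilde u-u\|\le2\delta\beta$. In the full version, $\tilde{\mathcal J}\theta^*=C^*$ and $\tilde u=u$.

Let $\tilde\Sigma$ be the Hessian of $Q$, and put $\tilde z=-\nabla Q(\theta^*)/\tau$. If $\bar{\mathcal H}$ is the average Hessian of $\mathcal L$ between $C^*$ and $\tilde C$, then
$$\tau\tilde z=\tilde{\mathcal J}^*\{Z+(\mathcal H_{\tilde C}-\bar{\mathcal H})(\tilde C-C^*)+\mathcal H_{\tilde C}(C^*-\tilde{\mathcal J}\theta^*)\}.$$
Restrict attention to the coordinates $\mathcal A\cup\mathcal S$. There, the images of $\mathcal J$, $\tilde{\mathcal J}$, and their difference lie in $\Omega(3\bar s,3\bar r)$. By (4) and the choice of $\rho$, both $\Sigma$ and $\tilde\Sigma$ have spectrum in $[\mu,L]$, and
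$$\|\tilde\Sigma-\Sigma\|_{\rm op}\lesssim\delta,\qquad\|z\|\le\rho/\tau,\qquad\|\tilde z-z\|\lesssim\omega.\tag{15}$$

The minimizer of $Q$ on $\mathcal A$ is
$$\hat\theta_{\mathcal A}=\theta^*_{\mathcal A}+\tau\tilde\Sigma_{\mathcal{AA}}^{-1}(\tilde\Sigma_{\mathcal A-}\tilde u+\tilde z_{\mathcal A}).\tag{16}$$
Put $\Delta_j(\mathcal A)=2\tau^{-2}(Q_{\mathcal A\setminus\{j\}}-Q_{\mathcal A\cup\{j\}})$, and define $\tilde m_\pm,\tilde\zeta_\pm$ as in Step 1 from $(\tilde\Sigma,\tilde u,\tilde z)$. The formulas for adding or deleting one block in a quadratic problem give
$$\sum_{j\in\mathcal S\setminus\mathcal A}\Delta_j(\mathcal A)=\|\tilde m_-+\tilde\zeta_-\|^2,\qquad\sum_{j\in\mathcal A\setminus\mathcal S}\Delta_j(\mathcal A)=\|\tilde m_++\tilde\zeta_+\|^2.$$
The spectral bounds give $\mu^2\beta^2/(2L)\le\|\tilde m_-\|^2\lesssim\beta^2$ and $\|\tilde m_+\|^2\le L^2\beta^2/\mu$.

On matrices with such spectra, taking blocks, products, inverses, and inverse square roots is Lipschitz in operator norm. Hence (15) yields $\|\tilde m_\pm-m_\pm\|\lesssim\delta\beta$ and $\|\tilde\zeta_\pm-\zeta_\pm\|\lesssim\omega$. Put $R=\gamma(kt+\omega^2)$. Expand the square, using (13), $\|\zeta_\pm\|\lesssim\gamma\sqrt{kt}$, and $\gamma\delta\le1$:
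$$\big|\|\tilde m_\pm+\tilde\zeta_\pm\|^2-\|\tilde m_\pm\|^2-gk_\pm\big|\lesssim\beta(\sqrt{kt}+\omega)+\gamma kt+\gamma\omega\sqrt{kt}+\omega^2\lesssim\beta\sqrt R+R.$$
With $a_-=\mu^2/(4L)$ and $a_+=2L^2/\mu$, we conclude that
$$\sum_{j\in\mathcal S\setminus\mathcal A}\{\Delta_j(\mathcal A)-g\}\ge a_-\beta^2-cR,\qquad\sum_{j\in\mathcal A\setminus\mathcal S}\{\Delta_j(\mathcal A)-g\}\le a_+\beta^2+cR.\tag{17}$$

**Step 3: The local search.** Initially $F\le(g+\lambda)\bar s\lesssim d$. With $D=\tilde{\mathcal J}\theta-\tilde C$, every feasible $\theta$ satisfies $Q(\theta)\ge-(L+1)\rho\|D\|+\mu\|D\|^2/2$. Thus $F\ge-c\rho^2/\tau^2$, and the search stops after $O(d)$ moves. Let $\mathcal A$ be its final set.

No deletion is accepted, so $\Delta_j(\mathcal A)\ge g+\lambda-1$ for $j\in\mathcal A$. By (17), $k_+(\lambda-1)\le a_+\beta^2+cR$.

We next show that $\beta^2\lesssim k_-\lambda+R$, for which we may assume $k_->0$. If $|\mathcal A|<\bar s$, no addition is accepted. Then $\Delta_j(\mathcal A)\le g+\lambda+1$ for $j\notin\mathcal A$, and (17) gives the claim.

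If $|\mathcal A|=\bar s$, then $k_+\ge Kk_-$. No exchange is accepted, so $\Delta_j(\mathcal A)\le1+\Delta_l(\mathcal A\cup\{j\})$ for $j\in\mathcal S\setminus\mathcal A$ and $l\in\mathcal A\setminus\mathcal S$. Average over $l$ and apply (17) to $\mathcal A\cup\{j\}$, whose $\beta$ and $k$ are smaller. Summing over $j$ gives
$$a_-\beta^2-cR\le k_-+(a_+\beta^2+cR)/K.$$
Since $a_+/K\le a_-/8$, the claim follows again.

Together, these bounds give $\beta^2+k\lambda\lesssim k_-\lambda+\gamma kt+\gamma\omega^2$, with a constant independent of $c_1\ge2$. Choose $c_1$ large enough to absorb $\gamma kt$ on the left. By the definition of $s_w$, we have $k_-\le s_w+\beta^2/(c_2\lambda)$. Choosing $c_2$ large, we obtain
$$\beta^2+\gamma kt\lesssim\gamma(s_wt+\omega^2).\tag{18}$$

**Step 4: The next pilot.** Equations (13), (15), and (16) show that $\hat\theta-\theta^*$ is within $c\tau(\beta+\gamma\sqrt{kt}+\omega)$ of $\tau\Sigma_{\mathcal{SS}}^{-1}z_{\mathcal S}$. Since $\rho^2/\sigma\le\tau\omega$, Step 2 and (18) give
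$$\|\tilde{\mathcal J}\hat\theta-\check C\|\lesssim\tau(\beta+\gamma\sqrt{kt}+\omega)\lesssim\tau\gamma(\sqrt{s_wt}+\omega).\tag{19}$$
By (14), $\|\tilde{\mathcal J}\hat\theta-C^*\|\lesssim\tau\sqrt d+\epsilon\rho$. This is at most $\rho/2$ for large $c_4$ and small $\epsilon$.

Let $C'$ be the new pilot. In the full version, $C'=\tilde{\mathcal J}\hat\theta$. In the reduced version,
$$C'-\tilde{\mathcal J}\hat\theta=(\hat B-\tilde C\tilde V)(\tilde U^\top\tilde C\tilde V)^{-1}\hat\Gamma\tilde V_\perp^\top.$$
This has norm at most $2\|\tilde{\mathcal J}\hat\theta-\tilde C\|^2/\sigma\le5\rho^2/\sigma\le\min(5\tau\omega,\rho/2)$. So $C'$ is good, and (19) holds with $C'$ in place of $\tilde{\mathcal J}\hat\theta$. Moreover $\operatorname{supp}(C')=\mathcal A$, because $\Delta_j(\mathcal A)>0$ forces $\hat B_{j\cdot}\ne0$ for each $j\in\mathcal A$.

**Step 5: Contraction over passes.** We have $\|X(C'-\check C)\|_\infty\le M\sqrt{2\bar s}\,\|C'-\check C\|$. By (12), (14), and (19), the value of $\omega$ at the new pilot satisfies
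$$\omega'\lesssim M\sqrt s\,\rho\{\gamma(\sqrt{s_wt}+\omega)+\sqrt\ell\}+\frac{\rho^2}{\sigma\tau}\lesssim\epsilon\{\omega+\sqrt{(s_w+1)t}\}.$$
For small $\epsilon$, the coefficient of $\omega$ is at most $1/2$. Initially $\omega\lesssim\epsilon\sqrt d$. Hence the pilot of the last pass has $\omega\lesssim\epsilon\sqrt{(s_w+1)t}$.

In that pass, (18) gives $k\le cs_w+1/2$ once $\epsilon$ is small. Since $k$ and $s_w$ are integers, $k\lesssim s_w$. Likewise $\beta^2\lesssim\gamma s_wt$, because $k=0$ implies $\beta=0$. The first inequality of (19) now gives
$$\|\hat C_2-\check C\|_I\lesssim\sqrt{s_w(g+t)+t}.$$
Combining this with (14) completes the proof. ∎

### A.7. Proof of Theorem 4

We use Fano's inequality in the following form. Suppose each possible decision is correct on a set of prior mass at most $\pi_0$, and each law in the prior has Kullback–Leibler divergence at most $D$ from a fixed law. Then the average probability of a correct decision is at most $(D+\log2)/\log(1/\pi_0)$.

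**(a)** Let $q'=\lfloor q/2\rfloor$ and $r'=\min(r,q')\ge r/2$. Take $C$ proportional to $(A,-A)$, with an extra zero column if $q$ is odd. Here $A\in\mathbb R^{p\times q'}$ follows one of three priors, and unspecified entries are zero.

1. The first $r$ rows are independent signs. Put $N=rq'$ and $J=1$.
2. The first $s$ rows hold $\lfloor q'/r'\rfloor$ copies of an $s\times r'$ matrix of independent signs. Put $N=sr'$ and $J=1$.
3. Every column equals a vector $u$ that has one random sign, at a uniform position, in each of $s$ disjoint blocks of $J=\lfloor p/s\rfloor$ rows. Put $N=s$.

Each prior lives on $\Omega(s,r)$ and consists of $N$ independent uniform choices among $2J$ values. Use the one with the largest $\Lambda=N\log(2J)$. Then $\Lambda\asymp r(s+q)+s\log(p/s)$, and $\Lambda\ge\log(p/s)$ is large. Scale $C$ so that $\|C\|^2=\epsilon\tau^2\Lambda$.

Two draws that differ in $m$ choices are at squared distance at least $2m\|C\|^2/N$. So any two draws in a ball of squared radius $\|C\|^2/8$ agree in at least $3N/4$ choices. By Chernoff's bound, such a ball has prior mass at most
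$$\exp\{-N\operatorname{kl}(3/4,\,1/(2J))\}\le e^{-\Lambda/6},$$
where kl is the binary relative entropy.

Every column of $C$ has independent signs and squared norm at most $3\epsilon\Lambda/n\lesssim\epsilon/(M^2\ell)$. For small $\epsilon$, Hoeffding's inequality gives $\|XC\|_\infty\le1/3$ with probability at least $1/2$. Condition the prior on this event. It implies Condition 3.1, and the conditioning at most doubles the mass of a ball.

By Proposition 1, the divergence from the law at $C=0$ is at most
$$q\sum_i\|P_i-\mathbf 1/q\|^2\le\kappa^2\|XC\|^2/q\lesssim\epsilon\Lambda.$$
Fano's inequality with $\pi_0=2e^{-\Lambda/6}$ proves (a).

**(b)** Repeat the argument with $C$ proportional to $u(\mathbf 1/q-e_1)^\top$, where $u$ is as in the third prior and $\Lambda=s\log(2J)$. The squared column norms are at most $\epsilon\tau^2\Lambda\lesssim\epsilon/(M^2\ell)$. Within this family, squared baseline distances are exactly $q$ times the centered ones. This proves (b).

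**(c)** Write $\gamma=\sqrt{1+g/t}$ and $a^2=\epsilon\tau^2\gamma t$. The condition on $n$ gives $Ma\le\sqrt\epsilon/\gamma$. For $\epsilon\le1/9$, the perturbation changes each probability by a factor of at most 2, so Condition 3.1 holds.

Fix $j$. Let $v$ have independent coordinates $\pm g^{-1/2}$ in an orthonormal basis of $\mathcal V$, and let $\mathbb P_j$ be the resulting mixture law. Let $\bar{\mathbb P}$ be the law at $\bar C$. With $P^v$ and $\bar P$ the corresponding probability matrices, put $u_v=((P^v_{ik}-\bar P_{ik})/\bar P_{ik}^{1/2})_{i,k}$.

By Proposition 1 and $\sum_ix_{ij}^2=n$, we have $u_v=(a/\tau)(Tv+\varrho_v)$, where $T$ is linear, $\|T\|_{\rm op}\lesssim1$, and $\|\varrho_v\|\lesssim Ma$. For an independent copy $v'$,
$$\mathbb E_{\bar{\mathbb P}}\Big(\frac{d\mathbb P_j}{d\bar{\mathbb P}}\Big)^2=\mathbb E\prod_i(1+\langle u_{v,i},u_{v',i}\rangle)\le e^{c\epsilon t}\,\mathbb E\exp\{\epsilon\gamma t\langle Tv,Tv'\rangle\}.$$
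The last expectation is at most $e^{c\epsilon\gamma t}$. By Hoeffding's lemma in $v'$, it is also at most $e^{c\epsilon^2\gamma^2t^2/g}$. Use the first bound when $g\le t$ and the second when $g>t$. In both cases, $\mathrm{KL}(\mathbb P_j,\bar{\mathbb P})\lesssim\epsilon t$.

There are at least $p/2$ choices of $j$, each with a different support. By Fano's inequality, the average success probability is at most $(c\epsilon t+\log2)/\log(p/2)$. This is at most $1/2$ for small $\epsilon$. ∎

## References

Abramovich F, Grinshtein V, Levy T (2021) Multiclass classification by sparse multinomial logistic regression. *IEEE Trans. Inform. Theory* 67.

Bandeira AS, Boedihardjo MT, van Handel R (2023) Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Ben-Tal A, Teboulle M (2007) An old-new concept of convex risk measures: The optimized certainty equivalent. *Math. Finance* 17.

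Bercu B, Touati A (2008) Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Bunea F, She Y, Wegkamp MH (2012) Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Butucea C, Mammen E, Ndaoud M, Tsybakov AB (2023) Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* 51.

Candès EJ, Plan Y (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

de la Peña VH, Montgomery-Smith SJ (1995) Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015) Generalization in adaptive data analysis and holdout reuse. *Adv. Neural Inform. Processing Systems* 28.

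Eisenmann H, Krahmer F, Pfeffer M, Uschmajew A (2021) Riemannian thresholding methods for row-sparse and low-rank matrix recovery. arXiv:2103.02356.

Foucart S, Rauhut H (2013) *A Mathematical Introduction to Compressive Sensing* (Birkhäuser).

Jain P, Tewari A, Kar P (2014) On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inform. Processing Systems* 27.

Johnstone IM, Lu AY (2009) On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

Levy T, Abramovich F (2023) Generalization error bounds for multiclass sparse linear classifiers. *J. Machine Learn. Res.* 24.

Ma Z, Ma Z, Sun T (2020) Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30.

Qian W, Li W, Sogawa Y, Fujimaki R, Yang X, Liu J (2017) An interactive greedy approach to group sparsity in high dimensions. arXiv:1707.02963.

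Rudelson M, Vershynin R (2008) On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

She Y (2017) Selective factor extraction in high dimensions. *Biometrika* 104.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Wen C, Dong R, Wang X, Li W, Zhang H (2022) Simultaneous best subset selection and dimension reduction via primal-dual iterations. arXiv:2211.15889.

Wen C, Li Z, Dong R, Ni Y, Pan W (2023) Simultaneous dimension reduction and variable selection for multinomial logistic regression. *INFORMS J. Comput.* 35(5):1044–1060.

Yee TW, Hastie TJ (2003) Reduced-rank vector generalized linear models. *Statist. Modelling* 3.

Yu M, Gupta V, Kolar M (2020) Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. *Electron. J. Statist.* 14.

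Zhang T (2011) Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.

Zhu J, Wen C, Zhu J, Zhang H, Wang X (2020) A polynomial algorithm for best-subset selection problem. *Proc. Natl. Acad. Sci. USA* 117.
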